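\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Property}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\def\xb{{\bf x}}
\def\zb{{\bf z}}
\def\mb{{\bf m}}
\def\vb{{\bf v}}
\def\Bb{{\bf B}}
\def\psib{\boldsymbol{\psi}}
\def\betab{\boldsymbol{\beta}}
\def\lambdab{\boldsymbol{\lambda}}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\knn{{\rm knn}}
\def\neff{n_{\rm eff}}
\def\cX{\mathcal X}
\def\cZ{\mathcal Z}
\def\cH{\mathcal H}
\def\cE{\mathcal E}
\def\eps{\varepsilon}

\title{Sharp Thresholds for Balanced $k$-Nearest Neighbor Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-nearest neighbor imputation looks for donors that are close to their recipients and that reproduce the estimated totals of the auxiliary variables. The method can be applied only if $k$ is large enough for these two demands to be compatible. The required order of $k$ is determined here for $Q$ bounded auxiliary variables that form independent, identically distributed blocks, with $Q$ ranging from a multiple of $\log n$ to any power $n^q$, $q<1$. Nonresponse may follow any ignorable mechanism with probabilities bounded away from 0 and 1. The smallest admissible $k$ is $n^{\eta^*+o(1)}$, where $\eta^*$ solves a rate-distortion problem. When $Q\gg\log n$, this exponent is an explicit function of $q$, the skewness and the kurtosis $\kappa$. For example, indicator variables with prevalence $\alpha$ need $n^{(1-2\alpha)^2}$ neighbors, although a count of the equations suggests two. The exponent of the best precision compatible with balance is also obtained. Root-$n$ precision becomes possible at $n^{(\kappa-1)/(\kappa+3)}$ neighbors. Below this second threshold, every imputation by nearest neighbors is inconsistent for some proportion, even under uniform nonresponse. A modification of the distance removes both thresholds.
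\end{abstract}

\section{Introduction}

Item nonresponse in surveys is usually treated by imputation. Hot-deck methods copy the value of a respondent, the donor, to a nonrespondent, the recipient, so that the completed file contains only values that were observed \citep{and:lit:10}. Two principles guide the choice of donors. The first is proximity: a donor should resemble its recipient \citep{che:sha:00}. The second is balance: the imputation as a whole should satisfy aggregate constraints \citep{cha:dev:haz:11}.

\citet{has:til:15} combined the two principles in the balanced $k$-nearest neighbor imputation method (b$k$NNI). Each recipient spreads its imputation probabilities over its $k$ nearest respondents, and these probabilities are calibrated on the totals of $Q$ auxiliary variables. The method therefore depends on the existence of a solution to the calibration. By counting equations and unknowns, Hasler and Till\'e obtained a necessary condition, which $k=2$ satisfies whenever there are at least $Q$ recipients. They noted that it is not sufficient, and recommended increasing $k$ until a solution appears. How far $k$ must be increased, and how precise the result is, were left open. Their consistency result assumes that recipients seldom share donors.

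The theory of nearest neighbor imputation and matching mostly concerns a fixed number of auxiliary variables. In that setting the variance has the parametric order, and the difficulty is the bias \citep{aba:imb:06,lin:din:han:23,hol:mei:24,vie:tru:yam:25,liu:li:wu:26}. \citet{jin:26} showed that optimal pair matching achieves root-$n$ balance up to dimension three and can fail to do so beyond. \citet{wan:zub:19} studied matching under a growing number of balancing constraints and gave sufficient conditions for a solution, but their matches are not confined to neighborhoods. We are not aware of an earlier threshold for the existence of balanced weights on nearest neighbors.

Two other lines of work are relevant. In high dimension, a few points called hubs are neighbors of many others \citep{new:rin:tve:83,new:rin:85,rad:nan:iva:10}. In source coding, the distance to the nearest word of a random codebook is given by a rate-distortion function \citep{dem:kon:02}, and this word is not typical of the codebook \citep{zam:ros:01}. Constraints on the distribution of the selected word were studied by \citet{sal:lin:yuk:15} and \citet{bla:mic:19}. We borrow this point of view, with the respondents as the codebook. Calibration asks for more than a coding theorem provides, because $Q$ equations must hold exactly in one sample and $Q$ may be a power of $n$.

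In this paper, the existence problem is solved on the scale of powers of $n$ for many auxiliary variables in independent blocks. A single function $\eta^*(\nu)$, $0\le\nu\le1$, gives the answer. For the Mahalanobis distance and $Q\gg\log n$, it is
\begin{equation}\label{eq:formula}
\eta^*(\nu)=\frac{\gamma^2+\Big\{\sqrt{(\kappa-1-\gamma^2)\nu}-2\sqrt{1-\nu}\Big\}_+^2}{\kappa+3},
\end{equation}
where $\gamma$ is the skewness, $\kappa$ is the kurtosis and $a_+=\max(a,0)$. With $Q=n^{q+o(1)}$ variables, balanced probabilities exist above $k=n^{\eta^*(q)}$ and do not exist below. For $\nu\ge q$, they can have an effective number of $n^\nu$ donors above $k=n^{\eta^*(\nu)}$ and cannot below. In particular, the smallest admissible $k$ generally costs a power of $n$ in precision. The negative statements apply to all imputation probabilities carried by the neighborhoods, however they are computed.

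Section~\ref{sec:notation} sets out the notation and the assumptions. The function $\eta^*$ is defined in Section~\ref{sec:method}. Section~\ref{sec:existence} contains the main results, and Section~\ref{sec:properties} derives their consequences for the imputed total estimator. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:conclusion}. All the propositions and properties are proved in the Appendix.

\section{Notation and assumptions}\label{sec:notation}

A sample $S$ of size $n$ consists of a set $S_r$ of $n_r$ respondents and a set $S_m$ of $n_m$ nonrespondents. Unit $i$ has a design weight $d_i>0$, a vector $\xb_i\in\mathbb R^Q$ of nonconstant auxiliary variables, and a value $y_i$ that is observed if $i\in S_r$. The relative weight of recipient $j$ is $\omega_j=d_j/\sum_{j'\in S_m}d_{j'}$. The Euclidean norm is written $|\cdot|$.

The vector $\xb_i=(x_{i1},\dots,x_{iM})$ is divided into $M$ blocks of a fixed size $p$, so that $Q=pM$. A block may be a single variable, the indicators of a categorical variable, or a group of dependent variables. The dissimilarity between a donor $i$ and a recipient $j$ is
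\[
D(i,j)=\sum_{l=1}^M\rho(x_{il},x_{jl}),
\]
where $\rho$ is a fixed continuous function. The set $\knn(j)$ contains the $k$ respondents with the smallest $D(i,j)$, and ties are broken by an arbitrary ordering of the units.

A matrix of imputation probabilities is a matrix $\psib=(\psi_{ij})$, $(i,j)\in S_r\times S_m$, with nonnegative entries and columns that sum to one. It is called a \emph{$k$-neighbor matrix} if $\psi_{ij}>0$ only when $i\in\knn(j)$. The load of respondent $i$, the imbalance and the effective number of donors are
\[
w_i=\sum_{j\in S_m}\omega_j\psi_{ij},\qquad
\Bb(\psib)=\sum_{i\in S_r}w_i\xb_i-\sum_{j\in S_m}\omega_j\xb_j,\qquad
\neff(\psib)=\frac1{\sum_{i\in S_r}w_i^2}.
\]
The matrix is \emph{balanced} if $\Bb(\psib)=\mathbf 0$. The first stage of b$k$NNI is the search for a balanced $k$-neighbor matrix.

The following assumptions are made as $n\to\infty$.
\begin{enumerate}[({A}1):]
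\item The blocks $x_{il}$ are independent with a fixed distribution $P$ on $\mathbb R^p$, which has compact support $\cX$, mean zero and identity covariance matrix.
\item Given the auxiliary vectors, the units respond independently with probabilities $\theta(\xb_i)\in[\theta_0,1-\theta_0]$, where $\theta_0>0$ is fixed. The function $\theta$ is otherwise arbitrary and may depend on $n$.
\item The design weights are nonrandom, and $\max_i d_i/\min_i d_i$ is bounded.
\item $(\log n)/M\to R\in[0,\infty)$, $\log Q/\log n\to q\in[0,1)$ and $\log k/\log n\to\eta\in[0,1)$.
\end{enumerate}
If $R>0$, then $Q$ is proportional to $\log n$ and $q=0$. The case $R=0$ covers all larger dimensions up to $n^q$.

Under (A1), $\rho(x,z)=|x-z|^2$ gives the squared Mahalanobis distance. This distance and the balancing equations are invariant under invertible affine maps. For this choice of $\rho$, it is thus enough that (A1) hold after such a map, and the recorded variables may be correlated.

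The abbreviation w.h.p.\ means with probability tending to one. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{A variational description of the neighborhoods}\label{sec:method}

Let $x$ and $z$ be independent with distribution $P$. They stand for a block of a respondent and a block of a recipient. The selection of a donor creates a dependence between them, which is described by a joint density $1+\sqrt R\,g(x,z)$. Accordingly, $g$ ranges over the integrable functions with $\int g(x,z)P(dx)=0$. Define
\[
I(g)=\begin{cases}
R^{-1}\,\E\big\{(1+\sqrt R\,g)\log(1+\sqrt R\,g)\big\}&\text{if }R>0,\\[2pt]
\E(g^2)/2&\text{if }R=0,
\end{cases}
\]
with $I(g)=\infty$ if $1+\sqrt R\,g$ is negative with positive probability. The function $\bar g(x)=\int g(x,z)P(dz)$ describes the marginal distribution of the donors.

These quantities have a simple interpretation. A recipient has about $n^{1-I(g)}$ respondents related to it in the way described by $g$. All such donors come from a pool of about $n^{1-I(\bar g)}$ respondents. They have the correct mean if $\E(xg)=0$.

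For a continuous function $\varphi$ on $\cX^2$ and for $s,t\ge0$, set
\begin{align*}
G_\varphi(s)&=\sup\{\E(\varphi g):\ I(g)\le s\},\qquad\qquad G=G_{-\rho},\\
F(s,t)&=\sup\{\E(-\rho g):\ I(g)\le s,\ I(\bar g)\le t,\ \E(xg)=0\}.
\end{align*}
Thus $G(1-\eta)$ measures how close a respondent must be in order to rank among the $n^\eta$ nearest. Similarly, $F(1,1-\nu)$ measures how close donors can be if they have the correct mean and come from a pool of at least $n^\nu$ units. One more assumption is needed to compare them.
\begin{enumerate}[({A}1):]\setcounter{enumi}{4}
\item $G$ is strictly increasing on $[0,1]$.
\end{enumerate}
Let $\cE(P)$ be the Shannon entropy of $P$, taken to be infinite if $P$ is not discrete. For the Mahalanobis distance, (A5) holds whenever $R\le\cE(P)$ (Lemma~\ref{lem:dual}). This excludes only discrete variables that are so few that most recipients have exact matches.

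The function $G$ is continuous, $G(0)=0$, and $0\le F(1,t)\le G(1)$. Hence, for each $\nu\in[0,1]$, the equation
\begin{equation}\label{eq:threshold}
G\big(1-\eta^*(\nu)\big)=F(1,1-\nu)
\end{equation}
has a unique solution $\eta^*(\nu)\in[0,1]$. It is nondecreasing in $\nu$ and does not depend on the response mechanism.

\section{Existence of the imputation probabilities and choice of \texorpdfstring{$k$}{k}}\label{sec:existence}

\subsection{Existence}

\begin{prop}\label{prop:exist}
Suppose that (A1) to (A5) hold.
\begin{enumerate}[(a)]
\item If $\eta>\eta^*(q)$, then w.h.p.\ there is a balanced $k$-neighbor matrix. It can be chosen with $\psi_{ij}>0$ for every $i\in\knn(j)$.
\item If $\eta<\eta^*(q)$, then w.h.p.\ every $k$-neighbor matrix satisfies $|\Bb(\psib)|\ge c\sqrt{\log n}$.
\end{enumerate}
In particular, if $\eta^*(q)<1$, the smallest $k$ for which a balanced $k$-neighbor matrix exists is $k_{\min}=n^{\eta^*(q)+o_p(1)}$.
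\end{prop}

Below the threshold, a tolerance in the balancing equations is therefore of no help. The imbalance diverges, whereas the imbalance of simple random imputation remains bounded in probability.

\begin{rem}
Algorithm~1 of \citet{has:til:15} alternates raking and normalization. Both steps are Kullback--Leibler projections of the distribution $(\omega_j\psi_{ij})$ on linear families. On a finite set, such cyclic projections converge to a point of the intersection whenever the intersection contains a distribution carried by the initial support \citep[Theorem~3.2]{csi:75}. Proposition~\ref{prop:exist} thus also gives the threshold for the convergence of that algorithm to a solution.
\end{rem}

\subsection{Effective number of donors}

Fix any sequence $\delta_n\to0$. A matrix of imputation probabilities is a \emph{relaxed} $k$-neighbor matrix if the recipients whose donors are not confined to $\knn(j)$ have total weight $\sum\omega_j$ at most $\delta_n$.

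\begin{prop}\label{prop:eff}
Suppose that (A1) to (A5) hold, and let $\nu\in[q,1]$.
\begin{enumerate}[(a)]
\item If $\eta>\eta^*(\nu)$, then w.h.p.\ there is a balanced matrix, and it can be chosen with $1/\neff(\psib)=O_p(n^{-\nu})$. If $R=0$, this is a $k$-neighbor matrix. If $R>0$, it is a relaxed $k$-neighbor matrix with $\delta_n=n^{-c}$.
\item If $\eta<\eta^*(\nu)$, then w.h.p.\ every balanced relaxed $k$-neighbor matrix satisfies $\neff(\psib)\le n^{\nu-c}$. For $\nu=1$, the same is true without the requirement of balance.
\end{enumerate}
\end{prop}

The relaxation for $R>0$ concerns a vanishing share of outlying recipients, whose neighbors might all be hubs. It is not needed in Proposition~\ref{prop:exist}. When $R=0$, the two propositions show that the number of totals that can be balanced and the attainable effective number of donors have the same exponent.

\subsection{Explicit form of the thresholds}

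Define the squared skewness and the kurtosis of a block by
\[
\gamma^2=\frac{\big|\E(|x|^2x)\big|^2}{p},\qquad \kappa=1+\frac{\Var(|x|^2)}{p}.
\]
For $p=1$, these are $\{\E(x^3)\}^2$ and $\E(x^4)$.

\begin{prop}\label{prop:formula}
For the Mahalanobis distance and $R=0$, the function $\eta^*$ is given by~\eqref{eq:formula}. In particular, with $\nu_0=4/(\kappa+3-\gamma^2)$,
\[
\eta^*(\nu)=\frac{\gamma^2}{\kappa+3}\quad\text{for }\nu\le\nu_0,\qquad\qquad \eta^*(1)=\frac{\kappa-1}{\kappa+3}.
\]
\end{prop}

The two terms of~\eqref{eq:formula} correspond to two obstacles. Nearest neighbors tend to have a small norm, and for skewed variables this shifts their mean. The shift can be undone only if $k$ exceeds $n^{\gamma^2/(\kappa+3)}$. The second term appears when $q>\nu_0$. The neighbors with an acceptable mean may then be fewer than the $Q$ equations.

\begin{rem}
The covariance matrix in the Mahalanobis distance may be estimated from $S$ if $Q=o(\sqrt n)$. Its error in operator norm is $O_p(\sqrt{Q/n})$ \citep[Section~4.6]{ver:18}, so all the values $D(i,j)$ change by $o_p(\sqrt{Q\log n})$, uniformly. The neighborhoods enter the proofs only through Lemma~\ref{lem:nbhd}, whose strict inequalities absorb such a change.
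\end{rem}

\subsection{Choice of \texorpdfstring{$k$}{k}}

Consider the setting of Proposition~\ref{prop:formula} with $\kappa-1>\gamma^2$. For $p=1$, this holds as soon as the variables take more than two values. Then $\nu_0<1$, and $\eta^*$ is strictly increasing on $[\nu_0,1]$. For any $\nu\in(\max(q,\nu_0),1]$, choose $\eta$ between $\eta^*(q)$ and $\eta^*(\nu)$. W.h.p.\ $k_{\min}\le n^\eta$, and Proposition~\ref{prop:eff}(b) applies. It follows that every balanced $k_{\min}$-neighbor matrix satisfies
\[
\neff(\psib)\le n^{\max(q,\nu_0)+o_p(1)}.
\]
Stopping at the first admissible $k$ thus loses a power of $n$. The loss is avoided by taking $\eta>(\kappa-1)/(\kappa+3)$ and minimizing $\sum_iw_i^2$ over the balanced $k$-neighbor matrices. This is a convex quadratic program that uses only the data. By Proposition~\ref{prop:eff}(a), its solution has $\neff$ of order $n$.

\section{Properties of the imputed total estimator}\label{sec:properties}

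Let $y_j^*$ be the value of the donor drawn for recipient $j$ with probabilities $\psib$, where $\psib$ does not depend on the variable of interest. Let $\widehat Y_I$ be the imputed estimator of the total, and let $\widehat Y$ be the estimator under complete response. The error due to nonresponse and imputation is measured by
\[
\Delta=\frac{\widehat Y_I-\widehat Y}{\sum_{j\in S_m}d_j}=\sum_{j\in S_m}\omega_j(y_j^*-y_j).
\]
Assumptions (A1) to (A5) are in force throughout this section.

\subsection{Linear model}

Suppose that $y_i=\beta_0+\betab^\top\xb_i+e_i$, where $\betab$ is nonrandom with $|\betab|\le1$. The errors $e_i$ are independent of each other, of the auxiliary vectors and of the response indicators, with mean zero and variance $\sigma^2>0$. Let MSE denote the expectation of $\Delta^2$ given the auxiliary vectors and the response indicators.

\begin{thm}\label{thm:linear}
Let $\nu\in[q,1]$.
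\begin{enumerate}[(a)]
\item If $\eta>\eta^*(\nu)$, independent draws with the matrix of Proposition~\ref{prop:eff}(a) give ${\rm MSE}=O_p(n^{-\nu})$.
\item If $\eta<\eta^*(\nu)$, then w.h.p.\ ${\rm MSE}\ge\sigma^2n^{-\nu+c}$ for every balanced relaxed $k$-neighbor matrix. For $\nu=1$, balance is not required.
\item If $\eta<\eta^*(0)$, there is a nonrandom unit vector $\betab$ such that w.h.p.\ ${\rm MSE}\ge c\log n$ for every relaxed $k$-neighbor matrix.
\end{enumerate}
\end{thm}

Parts (b) and (c) hold for any joint distribution of the draws. In particular, they cannot be overcome by selecting the donors through balanced sampling.

\subsection{Uniform response model}

Under uniform nonresponse, donors drawn at random from $S_r$ give a consistent estimator for every bounded variable. The threshold $\eta^*(1)$ decides whether nearest neighbors can do the same.

\begin{thm}\label{thm:uniform}
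Suppose that $\theta$ is constant, and that the pairs $(\xb_i,y_i)$ are independent, identically distributed and independent of the response indicators.
\begin{enumerate}[(a)]
\item If $\eta>\eta^*(1)$, there is a $k$-neighbor matrix, balanced w.h.p., such that $\sum_{i\in S_r}|w_i-1/n_r|\to0$ in probability. With independent draws, $\Delta\to0$ in probability for every variable with $|y_i|\le1$.
\item If $\eta<\eta^*(1)$, there is a binary variable $y_i=y_n(\xb_i)$, with $y_n$ nonrandom, such that $\Delta\to1$ in probability for every choice of donors in the sets $\knn(j)$.
\end{enumerate}
\end{thm}

In case (b), almost all the missing values are zeros and almost all the imputed values are ones.

\subsection{A modified distance}

Penalties on hubs are used in similarity search \citep[e.g.][]{con:18}. A suitable penalty brings the thresholds down to zero.

\begin{thm}\label{thm:penalty}
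Consider the Mahalanobis distance with $R\le\cE(P)$, and let $\eta>0$. There is a continuous function $\chi$ on $\cX$ such that, if the neighborhoods are formed with $D(i,j)+\sum_l\chi(x_{il})$, the conclusions of Proposition~\ref{prop:exist}(a) and of Proposition~\ref{prop:eff}(a) with $\nu=1$ hold. If $R=0$, one may take $\chi(x)=-|x|^2$, which ranks the donors by the inner product $\xb_i^\top\xb_j$.
\end{thm}

\section{Examples}\label{sec:examples}

Table~\ref{tab} gives the exponents for some distributions when $Q\gg\log n$.

\begin{table}[htb]
\centering
\caption{Exponents for the Mahalanobis distance, with $p=1$ and $R=0$. The threshold for existence is $\eta^*(0)$ as long as $q\le\nu_0$. The threshold for root-$n$ precision is $\eta^*(1)$.}\label{tab}
\medskip
\begin{tabular}{lrrrrr}
\toprule
Auxiliary variables & $\gamma^2$ & $\kappa$ & $\eta^*(0)$ & $\nu_0$ & $\eta^*(1)$\\
\midrule
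Indicator, prevalence 0.5 & 0 & 1 & 0 & 1 & 0\\
Indicator, prevalence 0.3 & 0.762 & 1.762 & 0.160 & 1 & 0.160\\
Indicator, prevalence 0.1 & 7.111 & 8.111 & 0.640 & 1 & 0.640\\
Uniform & 0 & 1.800 & 0 & 0.833 & 0.167\\
Beta$(1,3)$ & 0.741 & 3.095 & 0.122 & 0.747 & 0.344\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Example 1: categorical variables}

Let a block code $K=p+1$ categories with probabilities $\alpha_1,\dots,\alpha_K$. Every function of the category is affine in $x$, so $\E(xg)=0$ forces $\bar g=0$. Hence $\eta^*$ is constant, and the two thresholds coincide. In category $a$, one has $|x|^2=1/\alpha_a-1$. For $R=0$, this gives
\[
\eta^*=\frac{V}{V+4(K-1)},\qquad V=\sum_{a=1}^K\frac1{\alpha_a}-K^2 .
\]
The exponent is positive unless the categories are equally likely. For indicators with prevalence $\alpha$, it equals $(1-2\alpha)^2$.

\subsection*{Example 2: a logarithmic number of indicators}

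Consider indicators with prevalence $\alpha\ne1/2$, and let $0<R<\cE(P)$. By the Gibbs variational principle, $G(1)$ has a unique maximizer. It is obtained by weighting the mismatches by a factor $b\in(0,1)$ and normalizing for each $z$. The prevalence among the donors is then
\[
\frac{\alpha^2}{\alpha+(1-\alpha)b}+\frac{\alpha(1-\alpha)b}{1-\alpha+\alpha b},
\]
which differs from $\alpha$. Since the supremum defining $F(1,1)$ is attained, $F(1,1)<G(1)$, and so $\eta^*>0$. A power of $n$ neighbors is thus needed as soon as $Q$ exceeds $(\log n)/\cE(P)$ by a fixed factor, that is, as soon as exact matches run out.

\section{Conclusion}\label{sec:conclusion}

The number of neighbors needed by balanced imputation has been determined, up to a factor $n^{o(1)}$, for many auxiliary variables in independent blocks. There are three regimes. Below $n^{\eta^*(q)}$, balance is impossible. Between $n^{\eta^*(q)}$ and $n^{\eta^*(1)}$, it is possible but loses a power of $n$ in precision. Above $n^{\eta^*(1)}$, it is compatible with root-$n$ precision. These exponents depend on the shape of the auxiliary variables and on the distance, and not on the response mechanism.

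The results do not cover unbounded variables, general dependence between the blocks, or $Q$ proportional to $n$. When $\eta^*(q)=0$, they do not say whether a bounded $k$ is enough. Finally, the upper bounds on the error concern the best balanced matrix. The precision of the particular matrix returned by raking remains to be determined.

\appendix

\section*{Preliminary lemmas}

Let $\eps=\{(\log n)/M\}^{1/2}$, so that $\eps\to\sqrt R$ and $\eps^2M=\log n$. For a continuous $\varphi$ and for $\xb,\zb\in\cX^M$, put
\[
\varphi^\circ(x,z)=\varphi(x,z)-\int\varphi(x',z)P(dx'),\qquad
T_\varphi(\xb,\zb)=\frac1{\eps M}\sum_{l=1}^M\varphi^\circ(x_l,z_l).
\]
The statistic $T_\varphi$ is linear in $\varphi$. The set $\knn(j)$ consists of $k$ respondents with the largest values of $T_{-\rho}(\xb_i,\xb_j)$.

Given the response indicators, the auxiliary vectors are independent, with a distribution $P_r$ on $S_r$ and a distribution $P_m$ on $S_m$. Their densities $f_r$ and $f_m$ with respect to $P^M$ lie between $\theta_0$ and $1/\theta_0$. We may assume that $n_r,n_m\ge\theta_0n/2$, which holds w.h.p.\ and gives $\omega_j\le C/n$. By the Cauchy--Schwarz inequality, $|\int\lambdab^\top\zb\,dP_m|\le C$ for all unit vectors $\lambdab$. Since $Q/n\to0$, it follows that
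\begin{equation}\label{eq:target}
\Big|\sum_{j\in S_m}\omega_j\xb_j\Big|=O_p(1).
\end{equation}

A set $\cZ\subset\cX^M$, depending on $n$, is called \emph{typical} if $P^M(\cZ^c)\le Ce^{-cM}$. By Markov's inequality, w.h.p.\ the recipients outside a typical set have total weight at most $e^{-cM}$. If $R=0$, then w.h.p.\ there are no such recipients.

The function $I$ is convex, and $I(\bar g)\le I(g)$ by Jensen's inequality. The sets $\{I\le s\}$ are convex, closed and uniformly integrable, hence weakly compact in $L^1$. The suprema defining $G_\varphi$ and $F$ are therefore attained, and both are concave and nondecreasing in $s$. Moreover, $G_\varphi(s)\le\|\varphi\|_\infty\sqrt{2s}$ by the Pinsker or the Cauchy--Schwarz inequality. Hence $G_\varphi$ is continuous.

\begin{lem}\label{lem:dual}
\begin{enumerate}[(a)]
\item With $v$ ranging over $\mathbb R^p$ and $\chi$ over the continuous functions of $x$,
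\[
F(s,t)=\inf_{v,\chi}\big\{G_{-\rho+v^\top x-\chi}(s)+G_\chi(t)\big\}.
\]
For $t=0$, one may impose $v=0$.
\item For the Mahalanobis distance and $R\le\cE(P)$, the functions $G$ and $F(\cdot,0)$ are strictly increasing on $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider $\E\{(-\rho+v^\top x-\chi)g\}+\E(\chi g')$ for $I(g)\le s$ and $I(g')\le t$. Its supremum over $(g,g')$ is the expression in braces. Its infimum over $(v,\chi)$ is $\E(-\rho g)$ if $\E(xg)=0$ and $\bar g=\bar g'$, and is $-\infty$ otherwise. For a given $g$, such a $g'$ exists if and only if $I(\bar g)\le t$. The supremum of the infimum is thus $F(s,t)$. The expression is affine and continuous in each of the two pairs, and $(g,g')$ ranges over a weakly compact convex set. The minimax theorem \citep{sio:58} therefore allows the two operations to be exchanged. For $t=0$, one has $G_\chi(0)=0$, and $v^\top x$ can be absorbed in $\chi$.

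(b) The case $R=0$ is computed in the proof of Proposition~\ref{prop:formula}. Let $R>0$. Both functions are at most $2p/\sqrt R$. They approach this value as $s\to\infty$, as is seen by drawing $x$ from $P$ restricted to the cell of $z$ in a fine partition of $\cX$. The value is attained only if $x=z$ almost surely under the density $1+\sqrt R\,g$. This requires a discrete $P$ and gives $I(g)=\cE(P)/R\ge1$. A concave nondecreasing function is strictly increasing until it attains its supremum, which proves the claim.
\end{proof}

A function $g$ is called \emph{regular} if it is bounded, $\int g(x,z)P(dx)=0$ for every $z$, and $\inf(1+\sqrt R\,g)>0$.

\begin{lem}\label{lem:regular}
\begin{enumerate}[(a)]
\item If $s>0$ and $h<G_\varphi(s)$, there is a regular $g$ with $I(g)<s$ and $\E(\varphi g)>h$.
\item If $h<F(1,t)$, there is a regular $g$ with $I(g)<1$, $\E(xg)=0$ and $\E(-\rho g)>h$. It can be chosen with $I(\bar g)<t$ if $t>0$, and with $\bar g\equiv0$ if $t=0$.
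\end{enumerate}
\end{lem}

\begin{proof}
Consider (b), and let $g_0$ attain $F(1,t)$. Let $g_1$ be the average of $g_0$ over the products of two cells of a finite partition of $\cX$, with $g_1=0$ on null products. By Jensen's inequality, $I(g_1)\le1$ and $I(\bar g_1)\le t$. As the mesh tends to zero, uniform continuity gives $\E(\rho g_1)\to\E(\rho g_0)$ and $v:=\E(xg_1)\to0$. If $t=0$, then $\bar g_1\equiv0$ and $v=0$.

Take $g=(1-\delta)(g_1-v^\top x)$, which satisfies $\E(xg)=0$. By convexity,
\[
I(g)\le(1-\delta)I(g_1)+\delta I\{-(1-\delta)v^\top x/\delta\},
\]
and the same holds for $\bar g$ and $\bar g_1$. It suffices to choose $\delta>0$ small and then the mesh small. Part (a) is proved in the same way, without the term in $v$.
\end{proof}

\begin{lem}\label{lem:typical}
Let $g$ be regular, $\ell=1+\eps g$, $\varphi$ continuous and $\delta>0$. Let $\ell_1,\dots,\ell_M$ be functions on $\cX^2$ such that
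\[
c\le\ell_l\le C,\qquad \int\ell_l(x,z)P(dx)=1,\qquad \sum_l\|\ell_l-\ell\|_\infty^2\le C.
\]
Put $L(\xb,\zb)=\prod_l\ell_l(x_l,z_l)$ and $\bar L(\xb)=\int L(\xb,\zb)P^M(d\zb)$. There is a typical set $\cZ$ such that, for each $\zb\in\cZ$, the set
\[
A_\zb=\big\{\xb:\ T_\varphi(\xb,\zb)\ge\E(\varphi g)-\delta,\ \ L(\xb,\zb)\le n^{I(g)+\delta},\ \ \bar L(\xb)\le n^{I(\bar g)+\delta}\big\}
\]
has probability at least $1-Cn^{-c}$ under the distribution $L(\cdot,\zb)P^M$.
\end{lem}

\begin{proof}
Write $\zeta_l=\|\ell_l-\ell\|_\infty$, so that $\sum_l\zeta_l\le C\sqrt M$, and let a bar denote integration over $z$. The quantities $T_\varphi\log n$, $\log L$ and $\log\bar L$ have the form $\sum_l\Psi_l(x_l,z_l)$, with $\Psi_l$ equal to $\eps\varphi^\circ$, $\log\ell_l$ and $\log\bar\ell_l$ respectively. Let $\Psi$ be the same function with $\ell$ in place of $\ell_l$.

In each case $|\Psi_l|\le C(\eps+\zeta_l)$, and the squares of these bounds sum to at most $C\log n$. For fixed $\zb$, Hoeffding's inequality shows that each sum is within $(\delta/3)\log n$ of its mean, except with probability $Cn^{-c}$.

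To evaluate the mean, note that, with integrals taken over $x$,
\[
\int\ell_l\Psi_l\,dP-\int\ell\,\Psi\,dP=\int(\ell_l-\ell)\Psi_l\,dP+\int\ell\,(\Psi_l-\Psi)\,dP=O(\eps\zeta_l+\zeta_l^2).
\]
Indeed, $\Psi_l-\Psi$ equals $0$, $(\ell_l-\ell)/\ell+O(\zeta_l^2)$ or $(\bar\ell_l-\bar\ell)/\bar\ell+O(\zeta_l^2)$. The two numerators have integral zero, and $\ell/\bar\ell=1+O(\eps)$. Summed over $l$, these errors are $O(\sqrt{\log n})$.

Finally, $\mu(z)=\int\ell\,\Psi\,dP$ is uniformly $O(\eps^2)$, because $\ell-1$ and $\Psi$ are $O(\eps)$ and $\int\Psi\,dP=O(\eps^2)$. In the three cases, $\eps^{-2}\int\mu\,dP$ tends to $\E(\varphi g)$, $I(g)$ and $I(\bar g)$. By Hoeffding's inequality again, the vectors $\zb$ with $|\sum_l\mu(z_l)-M\int\mu\,dP|\le(\delta/3)\log n$ in all three cases form a typical set.
\end{proof}

The next lemma is a standard large and moderate deviation estimate \citep[compare][]{dem:kon:02}. It is proved here in the form that is needed.

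\begin{lem}\label{lem:tail}
Let $\varphi$ be continuous, $s\ge0$ and $h\in\mathbb R$. For all large $n$ and all $\zb$ in a typical set,
\begin{enumerate}[(a)]
\item $P^M\{T_\varphi(\cdot,\zb)\ge h\}\le n^{-s-c}$ if $h>G_\varphi(s)$,
\item $P^M\{T_\varphi(\cdot,\zb)\ge h\}\ge n^{-s+c}$ if $s>0$ and $h<G_\varphi(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\Lambda(a,z)=\log\int e^{a\varphi^\circ(x,z)}P(dx)$. For fixed $\tau>0$, the function $\Lambda(\tau\eps,z)$ is uniformly $O(\eps^2)$. Moreover, $\eps^{-2}\E\Lambda(\tau\eps,z)$ tends to
\[
K(\tau)=R^{-1}\E\Lambda(\tau\sqrt R,z)\quad\text{if }R>0,\qquad K(\tau)=\tau^2\E\{(\varphi^\circ)^2\}/2\quad\text{if }R=0.
\]
For any $\delta>0$, Hoeffding's inequality shows that $\sum_l\Lambda(\tau\eps,z_l)\le\{K(\tau)+\delta\}\log n$ on a typical set. On this set, Chernoff's inequality bounds the probability by $n^{-\tau h+K(\tau)+\delta}$. It remains to find $\tau$ with $\tau h-K(\tau)>s$.

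If $s=0$, a small $\tau$ will do, since $h>0$ and $K(\tau)=O(\tau^2)$. Let $s>0$. Define $g_\tau$ by $1+\sqrt R\,g_\tau=\exp\{\tau\sqrt R\,\varphi^\circ-\Lambda(\tau\sqrt R,z)\}$ if $R>0$, and by $g_\tau=\tau\varphi^\circ$ if $R=0$. Then
\[
\E(\varphi g_\tau)=K'(\tau),\qquad I(g_\tau)=\tau K'(\tau)-K(\tau).
\]
If $I(g_\tau)=s$ for some $\tau$, then $K'(\tau)\le G_\varphi(s)<h$, and this $\tau$ is suitable. Otherwise $I(g_\tau)<s$ for all $\tau$, by continuity. Then $K'\le G_\varphi(s)$ everywhere, and $\tau h-K(\tau)\to\infty$.

(b) Take $g$ from Lemma~\ref{lem:regular}(a), and apply Lemma~\ref{lem:typical} with $\ell_l=\ell$ and a small $\delta$. On $A_\zb$ one has $T_\varphi\ge h$, and $P^M(A_\zb)\ge n^{-I(g)-\delta}/2$.
\end{proof}

\begin{lem}\label{lem:nbhd}
Let $h<G(1-\eta)<h'$. There is a typical set $\cZ$ such that, w.h.p., for all $j\in S_m$ with $\xb_j\in\cZ$ and all $i\in S_r$,
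\begin{enumerate}[(a)]
\item $i\in\knn(j)$ implies $T_{-\rho}(\xb_i,\xb_j)\ge h$,
\item $T_{-\rho}(\xb_i,\xb_j)\ge h'$ implies $i\in\knn(j)$, provided that $\eta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\xb_j\in\cZ$, the numbers of respondents that reach the levels $h$ and $h'$ are binomial. By Lemma~\ref{lem:tail} and the bounds on $f_r$, their means are at least $n^{\eta+c}$ and at most $n^{\eta-c}$ respectively. Since $k=n^{\eta+o(1)}$, the first number exceeds $k$ except with probability $\exp(-n^c)$. If $\eta>0$, the second is less than $k$ except with probability $2^{-k}\le\exp(-n^c)$. A union bound over $j$ completes the proof.
\end{proof}

\begin{lem}\label{lem:rip}
There is $c_0>0$ such that, w.h.p., for all $a\in\mathbb R^S$,
\begin{enumerate}[(a)]
\item $|\sum_ia_i\xb_i|^2\ge Q|a|^2/2$ if $a$ has at most $c_0M/\log n$ nonzero entries,
\item $|\sum_ia_i\xb_i|\le C\big(\sqrt Q\,|a|+\sqrt{\log n}\,\sum_i|a_i|\big)$.
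\end{enumerate}
\end{lem}

\begin{proof}
Let $s=\lfloor c_0M/\log n\rfloor$. If $s=0$, then (a) is empty and (b) follows from $|\xb_i|\le C\sqrt Q\le C\sqrt{\log n}$. Let $s\ge1$. We use the restricted isometry property \citep[Theorem~9.2]{fou:rau:13}. It states that an $M\times n$ matrix $X$ with independent, uniformly bounded entries of mean zero and variance one satisfies $M|a|^2/2\le|Xa|^2\le3M|a|^2/2$ for all $a$ with at most $s$ nonzero entries, with probability at least $1-1/n$, if $M\ge Cs\log n$. Applying it to each of the $p$ positions in a block gives (a), and the corresponding upper bound $3Q|a|^2/2$.

For (b), split $a$ into groups of $s$ entries by decreasing absolute value. The norm of each group after the first is at most $s^{-1/2}$ times the sum of the absolute values in the preceding group. The triangle inequality gives the result.
\end{proof}

\section*{Proofs of the propositions}

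\begin{proof}[Proof of Propositions~\ref{prop:exist}(a) and~\ref{prop:eff}(a)]
Let $t=1-\nu$, with $\nu=q$ for Proposition~\ref{prop:exist}. The proof uses only that $\eta>0$ and $G(1-\eta)<F(1,t)$. Take $g$ from Lemma~\ref{lem:regular}(b) with $h=G(1-\eta)$. Choose $\delta>0$ so small that
\[
\E(-\rho g)-\delta>G(1-\eta),\qquad I(g)+2\delta<1,\qquad I(\bar g)+2\delta<1-q,
\]
and also $I(\bar g)+\delta<t$ if $t>0$. Put $W=n^{I(\bar g)+\delta}$. Then $QW\le n^{1-\delta}$ for large $n$.

\medskip\noindent\emph{Step 1: adjustment for the response mechanism.}
Let $\ell=1+\eps g$ and $m(z)=\int x\,\ell(x,z)P(dx)$. Then $\int m\,dP=\eps\E(xg)=0$. Define $b_l=\int\{z_l-m(z_l)\}\,dP_m\in\mathbb R^p$. Under $P^M$, the vectors $z_l-m(z_l)$ are independent, centered and bounded. If $\sum_l|\lambda_l|^2=1$, the Cauchy--Schwarz inequality and $f_m\le C$ therefore give $\sum_l\lambda_l^\top b_l\le C$. Hence $\sum_l|b_l|^2\le C$.

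If $|b_l^\top x|\le(\inf\ell)/2$ on $\cX$, set $\ell_l(x,z)=\ell(x,z)+b_l^\top x$. Otherwise, let $\ell_l(x,z)$ be the density at $x$, with respect to $P$, of the $l$th block under $P_m$. In the second case $|b_l|\ge c$. Thus $\|\ell_l-\ell\|_\infty\le C|b_l|$ in both cases, and Lemma~\ref{lem:typical} applies with $\varphi=-\rho$. Let $\mb(\zb)$ be the mean of the distribution $L(\cdot,\zb)P^M$. By construction,
\begin{equation}\label{eq:mean}
\int\{\mb(\zb)-\zb\}\,dP_m=\mathbf 0.
\end{equation}
Under $L(\cdot,\zb)P^M$, the blocks are independent, with densities between two positive constants. For every unit vector $\lambdab$, the variable $U=\lambdab^\top\{\xb-\mb(\zb)\}$ therefore satisfies
\begin{equation}\label{eq:moments}
\E(U)=0,\qquad \E(U^2)\ge c,\qquad \E(U^4)\le C.
\end{equation}

\medskip\noindent\emph{Step 2: an initial matrix.}
The matrix is built from truncated likelihood ratios, in the manner of the likelihood encoder of \citet{son:cuf:poo:16}. Let $\cZ$ be the intersection of the typical sets of Lemmas~\ref{lem:typical} and~\ref{lem:nbhd}, with $h'=\E(-\rho g)-\delta$. Put
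\[
u(\xb,\zb)=\frac{L(\xb,\zb)\,\mathbf 1\{\xb\in A_\zb\}}{f_r(\xb)\int_{A_\zb}L(\cdot,\zb)\,dP^M}\quad\text{for }\zb\in\cZ,
\]
and $u=0$ otherwise. For $\zb\in\cZ$, the measure $u(\cdot,\zb)P_r$ is the distribution $L(\cdot,\zb)P^M$ conditioned on $A_\zb$. Moreover $u\le Cn^{1-\delta}$.

The function $\bar u(\xb)=\int u(\xb,\zb)P_m(d\zb)$ satisfies
\[
\bar u\le C\bar L\,\mathbf 1\{\bar L\le W\},\qquad \int\bar u\,dP_r\le1.
\]
Hence $\int\bar u^2dP_r\le CW$. If $t=0$, then $\bar\ell\equiv1$, and $\int\bar L^2dP^M\le\prod_l(1+C|b_l|^2)\le C$. In all cases,
\begin{equation}\label{eq:ubar}
\int\bar u^2\,dP_r\le C\min(W,n^t).
\end{equation}

Call $j$ \emph{ordinary} if $\xb_j\in\cZ$. For such $j$, let $S_j=n_r^{-1}\sum_{i\in S_r}u(\xb_i,\xb_j)$. By Bernstein's inequality and a union bound, w.h.p.\ $|S_j-1|\le n^{-\delta/3}$ for all ordinary $j$. Set
\[
\psi^0_{ij}=\frac{u(\xb_i,\xb_j)}{n_rS_j}.
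\]
By Lemma~\ref{lem:nbhd}(b), these columns are carried by $\knn(j)$. The other recipients have total weight at most $e^{-cM}$, and there are none if $R=0$. Their columns are taken uniform on $\knn(j)$ for Proposition~\ref{prop:exist}, and uniform on $S_r$ for Proposition~\ref{prop:eff}.

\medskip\noindent\emph{Step 3: the initial matrix is almost balanced.}
Let $\tilde w_i=n_r^{-1}\sum_j\omega_ju(\xb_i,\xb_j)$. Conditioning on $\xb_i$ and using $\sum_j\omega_j^2\le C/n$ gives
\begin{equation}\label{eq:load}
\E\{(n_r\tilde w_i)^2\}\le\int\bar u^2\,dP_r+Cn^{-\delta}.
\end{equation}
With~\eqref{eq:ubar}, this yields $\E\sum_i\tilde w_i^2\le C\min(W,n^t)/n$.

Given the recipients, the vectors $\tilde w_i\xb_i$ are independent. The sum $\sum_i\tilde w_i\xb_i$ therefore differs from its conditional mean by $O_p(\sqrt{QW/n})=o_p(1)$ in norm. This conditional mean is the sum of $\omega_j\tilde\mb(\xb_j)$ over the ordinary $j$, where $\tilde\mb(\zb)$ is the mean of $u(\cdot,\zb)P_r$. By~\eqref{eq:moments}, Lemma~\ref{lem:typical} and the Cauchy--Schwarz inequality, $|\tilde\mb(\zb)-\mb(\zb)|\le Cn^{-c}$ on $\cZ$. By~\eqref{eq:mean},
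\[
\Big|\sum_{j\in S_m}\omega_j\{\mb(\xb_j)-\xb_j\}\Big|=O_p(\sqrt{Q/n}).
\]
The recipients that are not ordinary contribute $O(\sqrt Q\,e^{-cM})$ to all these sums and to $\Bb(\psib^0)$.

Finally, the division by $S_j$ changes the load $\tilde w_i$ by at most $2n^{-\delta/3}\tilde w_i$, and $\sum_i\tilde w_i\le2$. By Lemma~\ref{lem:rip}(b), it changes $\sum_i\tilde w_i\xb_i$ by $O_p(n^{-\delta/3}\sqrt{\log n})$. Altogether,
\begin{equation}\label{eq:almost}
|\Bb(\psib^0)|=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 4: the imbalance can be moved in every direction.}
We show that, w.h.p.,
\begin{equation}\label{eq:room}
\sum_{j\ \rm ordinary}\omega_j\min_{\tau\in\mathbb R}\sum_{i\in S_r}\psi^0_{ij}\,|\lambdab^\top\xb_i-\tau|\ \ge\ c\qquad\text{for all unit vectors }\lambdab.
\end{equation}
Define
\[
\Gamma_{\lambdab}(\zb)=\min\Big\{1,\ \inf_\tau\frac1{n_r}\sum_{i\in S_r}u(\xb_i,\zb)\min\big(|\lambdab^\top\xb_i-\tau|,1\big)\Big\}.
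\]
Since $S_j\le2$, the left side of~\eqref{eq:room} is at least $\frac12\sum_j\omega_j\Gamma_{\lambdab}(\xb_j)$.

Fix $\lambdab$ and $\zb\in\cZ$. By~\eqref{eq:moments} and H\"older's inequality, $\E(U_+)=\E\{(-U)_+\}=\E|U|/2\ge c$. The Paley--Zygmund inequality then gives a constant $c_1\in(0,1)$ such that $U>c_1$ and $U<-c_1$ each have probability at least $c_1$. Under $u(\cdot,\zb)P_r$, each has probability at least $c_1/2$ for large $n$. The two empirical counterparts, with weights $u(\xb_i,\zb)/n_r$, have variances at most $Cn^{-\delta}$. Both thus exceed $c_1/4$ with probability tending to one, uniformly in $\lambdab$ and $\zb$. Every $\tau$ is at distance at least $c_1$ from one of the two tails, so that $\Gamma_{\lambdab}(\zb)\ge c_1^2/4$ on this event. Hence $\Phi_{\lambdab}=\int\Gamma_{\lambdab}\,dP_m$ satisfies $\E\Phi_{\lambdab}\ge c_2$ for a constant $c_2>0$.

Replacing a respondent $\xb_i$ by $\xb_i'$ changes $\Phi_{\lambdab}$ by at most $\{\bar u(\xb_i)+\bar u(\xb_i')\}/n_r$. The increments of the Doob martingale of $\Phi_{\lambdab}$ are thus bounded by $CW/n$. By~\eqref{eq:ubar}, their conditional variances sum to at most $CW/n$. Bernstein's inequality for martingales \citep{fre:75} gives
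\[
\Pr(\Phi_{\lambdab}<c_2/2)\le e^{-cn/W}.
\]
Given the respondents, Hoeffding's inequality gives $\sum_j\omega_j\Gamma_{\lambdab}(\xb_j)\ge\Phi_{\lambdab}-c_2/4$, except with probability $e^{-cn}$.

The unit sphere has a $(1/Q)$-net with at most $(3Q)^Q$ points, and $n/W\ge Qn^\delta$. Hence, w.h.p., $\sum_j\omega_j\Gamma_{\lambdab}(\xb_j)\ge c_2/4$ on the whole net. When all $S_j\le2$, this sum is $C\sqrt Q$-Lipschitz in $\lambdab$. As $Q\to\infty$, \eqref{eq:room} follows.

\medskip\noindent\emph{Step 5: exact balance.}
Consider the arrays $\xi_{ij}\in[-1,1]$ that vanish outside the ordinary columns and satisfy $\sum_i\xi_{ij}\psi^0_{ij}=0$ for all $j$. The vectors $\sum_j\omega_j\sum_i\xi_{ij}\psi^0_{ij}\xb_i$ form a compact convex set. Its support function is the left side of~\eqref{eq:room}: in each column, the maximum is attained by $\xi_{ij}=\pm1$ on the two sides of a weighted median of $\lambdab^\top\xb_i$, with a fractional value at the median. The set therefore contains the ball of radius $c$ about the origin.

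By~\eqref{eq:almost}, w.h.p.\ there is such an array with $\max|\xi_{ij}|\le|\Bb(\psib^0)|/c=o_p(1)$ for which
\[
\psi_{ij}=\psi^0_{ij}(1+\xi_{ij})
\]
is exactly balanced. In the version for Proposition~\ref{prop:eff}, the loads satisfy $w_i\le4\tilde w_i+1/n_r$. Hence $\sum_iw_i^2=O_p(n^{t-1})=O_p(n^{-\nu})$.

For Proposition~\ref{prop:exist}, first mix $\psib^0$, in proportion $1/n$, with the matrix that is uniform on each $\knn(j)$. This preserves~\eqref{eq:almost} and~\eqref{eq:room}, and makes $\psi_{ij}$ positive for all $i\in\knn(j)$.
\end{proof}

The negative statements all follow from one inequality. For a function $\chi$ of $x$ alone, we write $T_\chi(\xb)$, as $T_\chi$ does not depend on $\zb$.

\begin{lem}\label{lem:obstacle}
Let $\nu\in[0,1]$ and $\eta<\eta^*(\nu)$. There are a continuous $\chi$, a number $h$ and a nonrandom vector $\vb\in\mathbb R^Q$ of constant norm with the following property. W.h.p., the set $\cH=\{i\in S:T_\chi(\xb_i)\ge h\}$ has at most $n^{\nu-c}$ elements, and every relaxed $k$-neighbor matrix satisfies
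\begin{equation}\label{eq:obstacle}
C\sum_{i\in\cH\cap S_r}w_i-\frac{\vb^\top\Bb(\psib)}{\sqrt{\log n}}\ \ge\ c.
\end{equation}
If $\nu=1$, then $\vb=\mathbf 0$, and $\knn(j)\subset\cH$ for all recipients outside a set of weight $o_p(1)$.
\end{lem}

\begin{proof}
Let $t=1-\nu$, so that $G(1-\eta)>F(1,t)$. By Lemma~\ref{lem:dual}(a), there are $v$ and $\chi$, with $v=0$ if $t=0$, and numbers
\[
h_0<G(1-\eta),\qquad h_1>G_{-\rho+v^\top x-\chi}(1),\qquad h>G_\chi(t),
\]
such that $c_3=h_0-h_1-h>0$. Let $\vb=(v,\dots,v)/\sqrt M$. Then $T_{v^\top x}(\xb)=\vb^\top\xb/\sqrt{\log n}$. Lemma~\ref{lem:tail}(a) gives
\begin{equation}\label{eq:hubs}
P^M(T_\chi\ge h)\le n^{-t-c},
\end{equation}
and the bound on the size of $\cH$ follows from Markov's inequality.

Consider a recipient $j$ in a suitable typical set. By Lemma~\ref{lem:tail}(a) with $s=1$ and a union bound, all the respondents satisfy $T_{-\rho+v^\top x-\chi}(\xb_i,\xb_j)<h_1$, except with probability $Cn^{-c}$. By Lemma~\ref{lem:nbhd}(a), all $i\in\knn(j)$ satisfy $T_{-\rho}(\xb_i,\xb_j)\ge h_0$. Subtracting, we obtain for all recipients outside a set of weight $o_p(1)$
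\begin{equation}\label{eq:edge}
T_\chi(\xb_i)-\frac{\vb^\top\xb_i}{\sqrt{\log n}}\ \ge\ h+c_3\qquad\text{for all }i\in\knn(j).
\end{equation}
This proves the last statement.

By Hoeffding's inequality, w.h.p.\ both terms on the left of~\eqref{eq:edge} are bounded in absolute value by a constant, for all $i\in S$. The exceptional recipients and those allowed by the relaxation can therefore be neglected when~\eqref{eq:edge} is averaged with the weights $\omega_j\psi_{ij}$. This gives, uniformly in $\psib$,
\[
\sum_iw_iT_\chi(\xb_i)-\frac{\vb^\top\sum_iw_i\xb_i}{\sqrt{\log n}}\ \ge\ h+c_3-o_p(1).
\]
The first sum is at most $h+C\sum_{i\in\cH\cap S_r}w_i$. Together with~\eqref{eq:target}, this proves~\eqref{eq:obstacle}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}(b)]
If $\Bb(\psib)=\mathbf 0$ or $\nu=1$, then~\eqref{eq:obstacle} shows that $\cH$ carries a load of at least $c$. By the Cauchy--Schwarz inequality, $\sum_iw_i^2\ge c^2/\#\cH$.
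\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}(b)]
Apply Lemma~\ref{lem:obstacle} with $\nu=q$. By~\eqref{eq:obstacle}, either $|\Bb(\psib)|\ge c\sqrt{\log n}$, or $\cH$ carries a load of at least $c$. If $q=0$, then $\cH$ is empty and the proof is complete.

Let $q>0$, and suppose that $\cH$ is not empty. Since $\#\cH\le Qn^{-c}$, Lemma~\ref{lem:rip}(a) shows that the Gram matrix $\Sigma$ of $(\xb_i)_{i\in\cH}$ has all its eigenvalues at least $Q/2$. Put
\[
\lambdab_0=\sum_{i\in\cH}(\Sigma^{-1}\mathbf 1)_i\,\xb_i,\qquad \lambdab=\lambdab_0/|\lambdab_0|.
\]
Then $\lambdab_0^\top\xb_i=1$ for $i\in\cH$, and $|\lambdab_0|^2=\mathbf 1^\top\Sigma^{-1}\mathbf 1\le2\#\cH/Q$. Hence $\lambdab^\top\xb_i\ge n^c$ for all $i\in\cH$.

The vector $\lambdab$ depends only on $\cH$ and $(\xb_i)_{i\in\cH}$. Given these, and without conditioning on the response indicators, the other auxiliary vectors have the distribution $P^M$ conditioned on $T_\chi<h$. By~\eqref{eq:hubs}, this event has probability at least $1/2$. Hoeffding's inequality therefore shows that, w.h.p., $|\lambdab^\top\xb_i|\le C\sqrt{\log n}$ for all $i\in S\setminus\cH$. In view of~\eqref{eq:target}, every matrix that puts a load of at least $c$ on $\cH$ satisfies
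\[
|\Bb(\psib)|\ge\lambdab^\top\Bb(\psib)\ge c\,n^c-C\sqrt{\log n}-O_p(1).
\]
This proves (b). The statement on $k_{\min}$ follows because the sets $\knn(j)$ increase with $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $\mu_3=\E(|x|^2x)$ and $r(x)=|x|^2-p-\mu_3^\top x$. Then
\[
-\rho^\circ(x,z)=-\mu_3^\top x-r(x)+2x^\top z.
\]
The three terms are orthogonal in $L^2(P\otimes P)$. Their squared norms are $p\gamma^2$, $pA^2$ and $4p$, where $A^2=\kappa-1-\gamma^2$. By the Cauchy--Schwarz inequality, $G(s)=\sqrt{2sp(\kappa+3)}$.

For $F$, decompose $g$ orthogonally as $\bar g+(g-\bar g)$. The constraint $\E(xg)=0$ removes the first term of $-\rho^\circ$. The second term acts only on $\bar g$, and the third only on $g-\bar g$. Writing $a=I(\bar g)$, we get
\[
F(s,t)=\sqrt{2p}\ \max_{0\le a\le\min(s,t)}\big(A\sqrt a+2\sqrt{s-a}\big).
\]
Take $s=1$ and $t=1-\nu$. If $\nu\le\nu_0=4/(A^2+4)$, the maximum is $\sqrt{A^2+4}$, attained at $a=1-\nu_0$. Otherwise it is attained at $a=1-\nu$. Formula~\eqref{eq:formula} now follows from~\eqref{eq:threshold} and the identity
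\[
\big(A\sqrt{1-\nu}+2\sqrt\nu\big)^2+\big(A\sqrt\nu-2\sqrt{1-\nu}\big)^2=A^2+4.\qedhere
\]
\end{proof}

\section*{Proofs of the properties}

\begin{proof}[Proof of Property~\ref{thm:linear}]
Let $\E_I$ and $\Var_I$ refer to the draw of the donors, and $\E_m$ to the errors. Since $\E_I(\Delta)=\betab^\top\Bb(\psib)+\sum_iw_ie_i-\sum_j\omega_je_j$,
\[
{\rm MSE}=\{\betab^\top\Bb(\psib)\}^2+\frac{\sigma^2}{\neff(\psib)}+\sigma^2\sum_j\omega_j^2+\E_m\Var_I(\Delta).
\]
Part (b) follows from Proposition~\ref{prop:eff}(b). For (c), apply Lemma~\ref{lem:obstacle} with $\nu=0$. Then $\cH$ is empty, so $\vb\ne\mathbf 0$, and $\betab=\vb/|\vb|$ is suitable.

For (a), independent draws give $\Var_I(\Delta)\le(C/n)\sum_iw_i(y_i-\beta_0)^2$. Hence
\[
\E_m\Var_I(\Delta)\le\frac Cn\Big[\sigma^2+\Big\{\sum_iw_i^2\ \sum_{i\in S}(\betab^\top\xb_i)^4\Big\}^{1/2}\Big]=O_p\big(n^{-(1+\nu)/2}\big).
\]
This is $O_p(n^{-\nu})$, as are the other terms.
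\end{proof}

\begin{proof}[Proof of Property~\ref{thm:uniform}]
(a) Use the construction above with $t=0$, taking the columns that are not ordinary uniform on $\knn(j)$. Here $f_r=f_m=1$, $b_l=0$ and $\bar L\equiv1$. Thus $\bar u\le1+o(1)$ uniformly, and $\int\bar u\,dP_r\to1$. By~\eqref{eq:load}, $\E\{(n_r\tilde w_i-1)^2\}\to0$. The division by $S_j$, the columns that are not ordinary and the correction $\xi$ change the loads by $o_p(1)$ in total. Hence $\sum_i|w_i-1/n_r|=o_p(1)$. It follows that
\[
\E_I(\Delta)=\frac1{n_r}\sum_{i\in S_r}y_i-\sum_{j\in S_m}\omega_jy_j+o_p(1)=o_p(1),
\]
while $\Var_I(\Delta)\le C/n$.

(b) Apply Lemma~\ref{lem:obstacle} with $\nu=1$, and let $y_i=\mathbf 1\{T_\chi(\xb_i)\ge h\}$. Then $\sum_j\omega_jy_j\to0$ in probability by~\eqref{eq:hubs}. The last statement of the lemma gives $\sum_j\omega_jy_j^*\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Property~\ref{thm:penalty}]
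By Lemma~\ref{lem:dual}(b), $F(1-\eta,0)<F(1,0)$. By Lemma~\ref{lem:dual}(a), there is a continuous $\chi$ with $G_{-\rho-\chi}(1-\eta)<F(1,0)$. Adding $\chi(x)$ to $\rho$ does not change $F(1,0)$, because $\E(\chi g)=0$ when $\bar g=0$. The proof of Propositions~\ref{prop:exist}(a) and~\ref{prop:eff}(a) therefore applies to the modified dissimilarity with $t=0$. If $R=0$ and $\chi(x)=-|x|^2$, then $G_{-\rho-\chi}(1-\eta)=2\sqrt{2p(1-\eta)}$, which is less than $F(1,0)=2\sqrt{2p}$.
\end{proof}

\end{document}
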